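# A Trichotomy for Generalization to Unseen Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which assumptions about a binary target allow a learner to drive its off-training-set error to zero. The assumption is any measurable class containing the target. Labels are noise-free, and the inputs follow a discrete distribution with prescribed frequencies and infinite support. Each class is of one of three types, decided by its restrictions to countable sets. If all restrictions are countable, the error can be made to vanish exponentially fast. If some restriction is not a countable union of VC classes, then under any frequencies every learner can be forced to approach the error of guessing infinitely often. In the remaining case, the error can be made to vanish if and only if $v_n\to\infty$, where $v_n$ is the expected number of new cases found by doubling a sample of size $n$. The optimal rate is then $1/v_n$. All rates refer to a fixed distribution and target. Under a regularity condition on the frequencies, the same learnability criteria apply to the excess error with label noise, provided the class contains a Bayes classifier.

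## 1 Introduction

Off-training-set error measures a classifier only on inputs that did not occur in its training sample. The No Free Lunch (NFL) theorems [2, 3] show that, without assumptions on the target, no learner beats guessing in this sense. Roos, Grünwald, Myllymäki and Tirri [1] showed that standard generalization bounds nevertheless carry over when the sample contains few repetitions. For a fixed discrete distribution, however, the sample eventually covers almost all of the probability. A lookup table then has vanishing standard error, and the bound of [1] becomes vacuous. This is the regime that separates generalization from memorization. We ask what must be assumed about the target for generalization to be possible in it.

**Contribution** We answer this question for every measurable class $\mathcal H$ of binary targets and every infinite sequence of input frequencies, with noise-free labels (Corollary 1). Some classes can be learned under all frequencies and some under none. All the others can be learned under exactly the same frequencies, those with $v_n\to\infty$. We also define a rank $d$ of the class. When $1\le d<\infty$ and $v_n\to\infty$, the optimal asymptotic error is $d/v_n$ up to a universal constant (Thms. 1 and 2). Label noise is treated in Thm. 3, under the two conditions stated in the abstract.

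**Properties of the Result** The classification is (1) *local*: it depends only on the restrictions of $\mathcal H$ to countable sets. It is (2) *unaffected by knowledge of the input distribution*: our learners do not know the distribution, and our lower bounds hold for learners that do. It is (3) *asymptotic*: the distribution and target stay fixed as $n$ grows, and the lower bounds hold at infinitely many $n$. We make no claims about computation.

**Relevance** First, the result identifies the assumptions that escape the NFL conclusion, and the part played by the input frequencies. Second, it gives new results for standard error. The theory of universal learning [4, 5] classifies learning curves when the target may be any limit of members of $\mathcal H$. We obtain the classification when the target belongs to $\mathcal H$, where the answer can be entirely different. We also characterize the measurable classes that can be predicted with finitely many mistakes on every sequence (Corollary 2).

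Sec. 2 contains definitions and a lower bound on the missing mass. Sec. 3 gives the results and compares them with earlier work, and Sec. 4 discusses them. The remaining proofs are in Appendix A.

## 2 Preliminaries and Notation

Let $\mathcal X$ be a Polish space. All classes are nonempty and *measurable* in the sense of [4]: $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is Polish and $h:\Theta\times\mathcal X\to\{0,1\}$ is Borel.

Inputs $X_1,X_2,\dots$ are drawn independently from a distribution $P$. Except in Thm. 3, they are labeled by a target $f\in\mathcal H$. The sample $D$ consists of the first $n$ examples, and $\mathcal X_D$ is the set of their inputs. A learner returns a classifier $\hat h_n$, with $\hat h_n(x)$ universally measurable in $(D,x)$. It may randomize, in which case errors are averaged over the randomization.

**Definition 1 (errors).** *The* missing mass *is $M_n:=P(\mathcal X\setminus\mathcal X_D)$. The* i.i.d. *and* off-training-set errors *of a classifier $h$ are*
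$$\mathcal E_{\rm iid}(h):=\Pr[h(X)\ne Y],\qquad \mathcal E_{\rm ots}(h):=\Pr[h(X)\neq Y\mid X\notin\mathcal X_D],$$
*where $(X,Y)$ is a fresh example and $D$ is held fixed. We put $\mathcal E_{\rm ots}:=0$ if $M_n=0$.*

**Definition 2 (frequencies).** *A* frequency law *is a sequence $p_1\ge p_2\ge\dots>0$ with sum one. A distribution has law $p$ if it equals $\sum_i p_i\delta_{x_i}$ for distinct points $x_i$. For any $P$, let $v_n$ be the expected number of distinct inputs that occur among $X_{n+1},\dots,X_{2n}$ but not among $X_1,\dots,X_n$.*

If $P$ has atoms of masses $p_i$ and non-atomic mass $p_0$, then
$$v_n=np_0+\sum_{i\ge1}(1-p_i)^n\bigl(1-(1-p_i)^n\bigr).\tag{1}$$
This quantity is a known variance bound in occupancy theory [6]. The proof of the next lemma follows the negative association method of [7, 8].

**Lemma 1.** *Let $v_n>0$ and $0<\eta<1$, and let $\xi$ be any random variable with values in $[0,1]$. Then*
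$$a)\quad \Pr[nM_n\le(1-\eta)v_n]\le e^{-\eta^2v_n/2},\qquad\qquad b)\quad \mathbb E\,\xi\le\frac{n\,\mathbb E[M_n\xi]}{(1-\eta)v_n}+e^{-\eta^2v_n/2}.$$

*Proof.* Let $I_i$ indicate that atom $i$ is unseen, and put $a_i=1-(1-p_i)^n\le\min(1,np_i)$. The variable $W=np_0+\sum_ia_iI_i$ has mean $v_n$ and is at most $nM_n$. The $I_i$ are negatively associated [7], so
$$\mathbb Ee^{-\eta W}\le e^{-\eta np_0}\prod_i\mathbb Ee^{-\eta a_iI_i}\le e^{-(\eta-\eta^2/2)v_n}.$$
The last step uses $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $a_i^2\le a_i$. Markov's inequality gives (a). For (b), split according to the event in (a). □

We mostly take $\xi=\mathcal E_{\rm ots}(\hat h_n)$ and use $M_n\mathcal E_{\rm ots}\le\mathcal E_{\rm iid}$, which is Lemma 1.b of [1].

**Definition 3 (rank).** *A* trace *of $\mathcal H$ is its restriction $\mathcal H|_S\subseteq\{0,1\}^S$ to a countable set $S\subseteq\mathcal X$. The class is* tame *if every trace is a countable union of sets of finite VC dimension, and* wild *otherwise. Its* rank *is the least integer $d\ge0$ such that every trace is a countable union of sets of VC dimension at most $d$. If there is no such integer, the rank is infinite.*

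Thus rank zero means that every trace is countable.

## 3 An Off-training-set Trichotomy

A tame class need not itself be a countable union of VC classes. For example (cf. [4]), let the inputs be finite tuples of reals, and let $h_y(x)$ indicate that the real number $y$ occurs in $x$. This class has rank zero. Yet it is uncountable, and every infinite subclass has infinite VC dimension.

The decomposition in Def. 3 therefore depends on the support of $P$, which the learner does not know. The main step is to show that finitely many inputs suffice to describe a piece containing the target.

A *rule of order $k$* is a map $g:\mathcal X^k\to\{0,1\}^k$, which we read as forbidding one label pattern on each $k$-tuple. A labeling $f$ *obeys* $g$ on a set $A$ if $(f(u_1),\dots,f(u_k))\neq g(u)$ for all $u\in A^k$. The labelings of $A$ that obey $g$ have VC dimension less than $k$.

**Lemma 2.** *Let $\mathcal H$ be tame. There are universally measurable maps $g_j:\mathcal X^j\times\mathcal X^{k_j}\to\{0,1\}^{k_j}$, $j\ge1$, with the following property. For every $f\in\mathcal H$ and every sequence $s_1,s_2,\dots$ in $\mathcal X$, there is a $j$ such that $f$ obeys $g_j(s_1,\dots,s_j;\cdot)$ on $\{s_1,s_2,\dots\}$.*

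*If the rank $d$ is finite, then $k_j=d+1$ for all $j$. Otherwise $k_j\le j$. Each $g_j$ recurs infinitely often in the list, with the additional parameters ignored.*

The proof is in Appendix A. We combine the lemma with the one-inclusion theorem [9], which states the following. For any set $Q$ of labelings of a finite set, with VC dimension at most $d$, there is a predictor of each label from all the others that errs on at most $d$ points of any labeling in $Q$.

**Theorem 1 (upper bounds).** *In each case below, one learner works for all distributions $P$ and all $f\in\mathcal H$. The constants $C,c>0$ may depend on $P$ and $f$.*

*a) If $\mathcal H$ is tame, then $\mathbb E\,\mathcal E_{\rm iid}(\hat h_n)\le C/n$ and $\mathbb E\,\mathcal E_{\rm ots}(\hat h_n)\le C/v_n$.*

*b) If $\mathcal H$ has finite rank $d$, then $\limsup n\,\mathbb E\,\mathcal E_{\rm iid}(\hat h_n)\le d$. If also $v_n\to\infty$, then $\limsup v_n\,\mathbb E\,\mathcal E_{\rm ots}(\hat h_n)\le d$.*

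*c) If $\mathcal H$ has rank zero, then both errors are zero with probability at least $1-Ce^{-cn}$.*

*Proof.* Fix $P$ and $f$. Call a rule *sound* if $f$ almost surely obeys it on an infinite i.i.d. sample. An unsound rule is violated with positive probability within some finite number of draws. Hence it is almost surely violated in infinitely many disjoint groups of draws. Applying Lemma 2 to $X_1,X_2,\dots$ now shows that
$$\text{almost surely, }g_j(X_1,\dots,X_j;\cdot)\text{ is sound for some }j.\tag{2}$$
Let $q_j$ be the probability that this rule is sound, and fix $j^*$ with $q_{j^*}>0$.

*The learner for (a) and (b).* Reserve the first $r=\lfloor\sqrt n\rfloor$ inputs as parameters. The *candidate* $(j,b)$ is the rule $g_j$ with the $b$th consecutive group of $j$ reserved inputs as its parameter. It is available if $jb\le r$. Order the candidates by $j+b$, breaking ties by $j$.

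Select the first available candidate obeyed by the other $n'=n-r$ examples, and predict 0 if there is none. If the test input $x$ occurs among these $n'$ examples, copy its label. Otherwise, let $A$ consist of their inputs and $x$, and use the one-inclusion predictor for the labelings of $A$ that obey the selected rule. Ordering $A$ by a fixed Borel linear order makes this choice measurable and independent of which point of $A$ is the test point.

*Analysis.* Regard the reserved inputs as the start of an independent infinite sequence, and condition on that sequence. Let $b^*$ be the least $b$ for which $(j^*,b)$ is sound. It has a geometric distribution, so $(j^*,b^*)$ is unavailable with probability $o(1/n)$. Suppose that it is available.

Consider the $n'$ examples together with the test example. Let $J$ be the first available candidate that all $n'+1$ of them obey. Almost surely, $J$ comes no later than $(j^*,b^*)$. Call a position *pivotal* if deleting it makes the sample obey an available candidate that precedes $J$. A violated rule of order $k$ accounts for at most $k$ pivotal positions, because a fixed violation survives the deletion of any position outside it.

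When a non-pivotal position is held out, the learner selects $J$. It then either copies the correct label or uses one fixed one-inclusion predictor. By exchangeability,
$$(n'+1)\,\mathbb E\,\mathcal E_{\rm iid}(\hat h_n)\le\mathbb E\bigl[(\text{order of }J)-1+\#\text{pivotal positions}\bigr]+o(1),\tag{3}$$
where the bracket is taken to be zero if $(j^*,b^*)$ is unavailable.

There are at most $(j^*+b^*)^2$ candidates up to $(j^*,b^*)$. Each has order $d+1$ or at most $j^*+b^*$. The bracket is thus bounded by a polynomial in $b^*$, which is integrable. This gives the i.i.d. bound in (a).

In case (b), the order of $J$ is $d+1$. Almost surely, only unsound candidates precede $J$. With probability tending to one, a given unsound candidate has two disjoint violations, and then it accounts for no pivotal position. By dominated convergence, the right side of (3) tends to $d$.

Lemma 1.b gives the off-training-set bounds, with $\eta=1/2$ in (a) and with arbitrarily small $\eta$ in (b).

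*Part (c).* All rules now have order one. Identify a rule $g$ with the classifier $1-g$, so that soundness means zero i.i.d. error. Reserve half of the sample for parameters. Select the least $j$ for which at least a fraction $1/j$ of the available candidates $(j,b)$ fit the other half, and take the majority vote of those that fit. Predict 0 if there is no such $j$.

Since the maps recur, we can choose $j^*$ with $q_{j^*}>1/j^*$. Choose $\epsilon>0$ such that, for each $j\le j^*$, a candidate $(j,b)$ has error in $(0,\epsilon)$ with probability at most $1/(4j^*)$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-Ce^{-cn}$:

- no candidate with error at least $\epsilon$ fits the second half;
- for each $j\le j^*$, less than a fraction $1/(2j^*)$ of the candidates $(j,b)$ have error in $(0,\epsilon)$;
- at least a fraction $1/j^*$ of the candidates $(j^*,b)$ are sound.

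The selected $j$ is then at most $j^*$, and a strict majority of the voters are sound. The vote has zero i.i.d. error, and hence zero off-training-set error. □

**Theorem 2 (lower bounds).** *Fix any frequency law $p$. In each case below, there is a distribution $P$ with law $p$ such that, for every learner, some $f\in\mathcal H$ satisfies the stated bound.*

*a) If $\mathcal H$ is wild, then $\limsup\mathbb E\,\mathcal E_{\rm ots}(\hat h_n)\ge1/2$.*

*b) If the rank is positive and $v_n\not\to\infty$, then $\limsup\mathbb E\,\mathcal E_{\rm ots}(\hat h_n)\ge c_p$, where $c_p>0$ depends only on $p$.*

*c) If the rank is at least an integer $d\ge1$ and $v_n\to\infty$, then $\limsup v_n\,\mathbb E\,\mathcal E_{\rm ots}(\hat h_n)\ge d/320$.*

The proof is in Appendix A. Say that $\mathcal H$ is *learnable under $p$* if some learner has $\mathbb E\,\mathcal E_{\rm ots}(\hat h_n)\to0$ for every $P$ with law $p$ and every $f\in\mathcal H$. The two theorems settle every pair $(\mathcal H,p)$.

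**Corollary 1 (main result: the trichotomy).** *For a measurable binary class with noise-free labels, exactly one of the following holds.*

1. *The class has rank zero. It is learnable under every frequency law, at an exponential rate.*
2. *The class is tame and has positive rank. It is learnable under $p$ if and only if $v_n\to\infty$. The rate $O(1/v_n)$ is then attainable, and $o(1/v_n)$ is not.*
3. *The class is wild. It is learnable under no frequency law.*

Table 1 gives examples. The classes in its second row are countable unions of VC classes, and their traces on the rational points of a line are uncountable. Compact convex sets shatter an infinite discrete subset $S$ of a circle. They are wild because the full cube $\{0,1\}^S$ is not a countable union of VC classes, each of which is nowhere dense in it.

Table 1: Off-training-set learning curves. A dash means that the error cannot be made to vanish.

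| CLASS | $p_i\propto i^{-s}$, $s>1$ | $p_i\propto e^{-\sqrt i}$ | $p_i\propto 2^{-i}$ |
|---|---|---|---|
| Any countable class; finite subsets of $\mathbb R$ | $O(e^{-cn})$ | $O(e^{-cn})$ | $O(e^{-cn})$ |
| Real thresholds; halfspaces; signs of polynomials of unbounded degree | $n^{-1/s}$ | $1/\log n$ | – |
| Compact convex subsets of $\mathbb R^2$ | – | – | – |

The next theorem, also proved in Appendix A, allows noisy labels.

**Theorem 3 (label noise).** *Consider joint distributions of $(X,Y)$ for which some Bayes classifier $f$ belongs to $\mathcal H$. Let $\xi_n=\mathcal E_{\rm ots}(\hat h_n)-\mathcal E_{\rm ots}(f)$.*

*a) If $\mathcal H$ has rank zero, there is a learner such that, under every such distribution, almost surely $\xi_n=0$ for all large $n$.*

*b) If $\mathcal H$ is tame, there is a learner with $\mathbb E\,\xi_n=O(v_n^{-1/2}\log v_n)$ under every such distribution with $v_n\to\infty$ and $v_{\lfloor n/4\rfloor}=O(v_n)$.*

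Noise-free labels are a special case, so Thm. 2 still applies. The learnability criteria of Corollary 1 therefore hold for the excess error under all laws with $v_{\lfloor n/4\rfloor}=O(v_n)$, including those in Table 1.

The closest earlier work is the trichotomy of Bousquet et al. [4] for i.i.d. error, and its refinement by constants in [5]. We take from [4] the use of measurable games and of forbidden patterns. There a distribution is realizable when $\inf_{h\in\mathcal H}\mathcal E_{\rm iid}(h)=0$, and the three cases are determined by infinite Littlestone and VCL trees.

The hard targets in [4] need not belong to $\mathcal H$, and the tree criteria do not answer our question. For instance, the finite subsets of $\mathbb N$ fall in the worst case of [4] and in the best case of Corollary 1. For targets in the class, we obtain the following.

**Corollary 2.** *Let the labels be given by a target in a measurable binary class $\mathcal H$.*

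*a) The expected i.i.d. error can be made exponentially small if $\mathcal H$ has rank zero. Its optimal rate is $1/n$ if $\mathcal H$ is tame of positive rank. If $\mathcal H$ is wild, then for every $R(n)\to0$ and every learner, some $P$ and $f$ make it at least $R(n)$ infinitely often.*

*b) There is a deterministic online predictor that makes finitely many mistakes, for every target and every input sequence, if and only if every trace of $\mathcal H$ is countable.*

*Proof.* (a) The upper bounds are in Thm. 1. By Lemma 1.b, a rate $o(1/n)$ would contradict Thm. 2.c. For a wild class, mix uniform distributions on disjoint finite sets with weights $2^{-l}$, $l\ge1$. If the sets grow fast enough, then $M_n\ge3R(n)$ for all large $n$ and all samples. Apply Thm. 2.a to this law.

(b) Suppose that the rank is zero. After $t$ examples, predict with the first classifier $1-g_j(s_1,\dots,s_j;\cdot)$, $j\le t$, that fits them, if there is one. By Lemma 2 some classifier in the list is never wrong, and each earlier one is discarded after one mistake. Conversely, present a countable set $S$ in a fixed order. The restriction of the target to $S$ is determined by the finite set of times at which the predictor errs. □

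Countability has appeared before as a criterion for induction, for a fixed sampling distribution [10] and for nested domains [11]. Lu [12] characterizes the classes for which the number of mistakes can be bounded in terms of the target alone. In Corollary 2.b the number may also depend on the sequence. Countable unions of VC classes characterize nonuniform learnability [13], and tameness is the local version of that condition.

## 4 Discussion – Implications of the Trichotomy

The NFL theorems are often summarized by saying that generalization requires assumptions. Corollary 1 says which assumptions of the form "$f\in\mathcal H$" suffice. For a wild class the pessimistic conclusion survives, even for one fixed target and a known input distribution. For a class of rank zero it fails under every distribution.

Most familiar model classes with real parameters lie between these extremes. For them the decision rests with the input frequencies, and the dividing line is the same for thresholds as for polynomials of unbounded degree. The proof of Thm. 2.b explains the line. If $v_n\not\to\infty$, then at infinitely many sample sizes the *set* of training inputs can be guessed in advance with probability bounded away from zero. Two targets can then agree on that set and disagree on much of the remaining mass. Light tails are also known to obstruct estimation of the missing mass in relative error [14].

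The results support the position of [1] that conventional learning theory can handle unseen cases. With noise-free labels, a learner with i.i.d. error $O(1/n)$ attains the optimal off-training-set rate throughout the middle case, although the sample coverage tends to one. Unlike the bound of [1], our results do not provide a numerical guarantee from a given sample. We also leave open the exact condition on the frequencies when the labels are noisy and the regularity assumption of Thm. 3.b fails.

## A Postponed Proofs

We use two known facts.

**Proposition 1** ([15], Sec. 14). *A Borel image of a Borel subset of a Polish space is analytic. A nonempty analytic subset of a Polish space $E$ is a continuous image of $\mathbb N^{\mathbb N}$. It is also the projection of a closed subset of $E\times\mathbb N^{\mathbb N}$.*

**Proposition 2** (the Gale–Stewart theorem, with measurability from [4], Thm. B.1). *Consider an infinite game in which, in each round, Player I moves in a Polish space and Player II replies in a finite set. Suppose that the plays won by II form an open set in the product topology. Then either I has a winning strategy, or II has a universally measurable winning strategy.*

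The game below adapts the *unfolding* technique of descriptive set theory ([15], Sec. 21). Player I must gradually certify that a single member of $\mathcal H$ fits the entire play.

*Proof of Lemma 2.* Put $\kappa_t=d+1$ if the rank $d$ is finite, and $\kappa_t=t$ otherwise. Let $\mathcal Z=\mathcal X\times\{0,1\}$. The sequences $z\in\mathcal Z^{\mathbb N}$ that are labeled by some member of $\mathcal H$ form an analytic set. Write this set as the projection of a closed set $K\subseteq\mathcal Z^{\mathbb N}\times\mathbb N^{\mathbb N}$.

In round $t$, Player I announces:

- an example $z_t\in\mathcal Z$ and a number $w_t\in\mathbb N$;
- if $t>1$, a tuple of indices $\iota_{t-1}\in\mathbb N^{\kappa_{t-1}}$ for the previous query;
- a new query $u_t\in\mathcal X^{\kappa_t}$.

Player II replies with a pattern $y_t\in\{0,1\}^{\kappa_t}$. Player I wins if
$$(z,w)\in K\qquad\text{and}\qquad z_{\iota_t(l)}=(u_t(l),y_t(l))\ \text{ for all }t\text{ and all }l\le\kappa_t.$$
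This is a closed condition, so Proposition 2 applies.

Suppose that I has a winning strategy. Player II has finitely many replies in each round, so the inputs occurring in plays that follow this strategy form a countable set $S$. Write $\mathcal H|_S=\bigcup_mT_m$ as in Def. 3. Assign to each $m$ its own round $t_m$, with $\kappa_{t_m}$ larger than the VC dimension of $T_m$. In that round, let II reply with a pattern that no member of $T_m$ takes on the query. Since I wins, some $h\in\mathcal H$ agrees with every reply. Then $h|_S$ lies in no $T_m$, a contradiction. Hence II has a universally measurable winning strategy $\sigma$.

A *record* consists of a round number $t$, bits $e_1,\dots,e_t$, numbers $w_1,\dots,w_t$, and index tuples $\iota_1,\dots,\iota_{t-1}$. There are countably many records. Given a record and a sequence $s$, let I play $z_i=(s_i,e_i)$ for $i\le t$, the recorded numbers and indices, and the queries $u_i=(s_{\iota_i(l)})_l$ for $i<t$. The reply of $\sigma$ in round $t$, as a function of $u_t$, is a rule of order $\kappa_t$. It depends on only finitely many $s_i$, and is universally measurable jointly in these and $u_t$.

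Now fix $f\in\mathcal H$ and $s$. Put $z_i=(s_i,f(s_i))$, and choose $w$ with $(z,w)\in K$. Suppose that $f$ obeys none of these rules on $\{s_1,s_2,\dots\}$. Then I, playing this $z$ and $w$, can choose $\iota_1,\iota_2,\dots$ successively so that $\sigma$ answers each query $(s_{\iota_t(l)})_l$ with its labels under $f$. Player I wins this play, a contradiction.

It remains to enumerate the maps. Add a constant rule of order $\kappa_1$ to the family, and list every member infinitely often. Delay each entry until its position $j$ is at least its number of parameters and, if the rank is infinite, at least its order. Fill the gaps with the constant rule. □

For Thm. 2, fix a frequency law $p$ and identify draws with their indices. A *test* consists of a sample size $n$ and disjoint, finite, nonempty *blocks* of indices $B_1,\dots,B_r$. Its *weight* is
$$\beta=\mathbb E\Bigl[\frac1{M_n}\sum_{l=1}^r p(B_l)\,\mathbb I\{\text{no index in }B_l\text{ is drawn}\}\Bigr]>0.$$
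The weight does not depend on where the atoms are placed, and the quantity in brackets is at most one.

**Proposition 3.** *Consider a sequence of tests with sample sizes $n_k\to\infty$ and weights $\beta_k$, such that the least index in their blocks tends to infinity. Assume one of the following:*

*(i) $\mathcal H$ is wild, and all blocks are singletons;*

*(ii) the rank is positive, and each test has one block;*

*(iii) the rank is at least $d$, and each test has $d$ singleton blocks.*

*Then there is a $P$ with law $p$ such that, for every learner, some $f\in\mathcal H$ satisfies $\limsup_k\mathbb E\,\mathcal E_{\rm ots}(\hat h_{n_k})/\beta_k\ge1/2$.*

*Proof.* Call a set of labelings *small* if it is a countable union of sets whose VC dimensions are, in the three cases respectively, finite, zero, or less than $d$. Choose a trace $\mathcal H|_S$ that is not small. Then $S$ is infinite. By Proposition 1, the trace equals $\pi(\mathbb N^{\mathbb N})$ for a continuous map $\pi$.

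We use a standard kernel construction (cf. [16]). Delete from $\mathbb N^{\mathbb N}$ all basic open sets with small image, and call the remainder $Z$. The deleted part has small image. Hence $Z$ is closed and nonempty, and no nonempty relatively open subset of $Z$ has small image. Call the nonempty relatively clopen subsets of $Z$ *cells*.

We place the indices at distinct points of $S$ in stages. We keep a first-in, first-out queue of cells, initially containing only $Z$. Stage $t$ has four steps.

1. Remove the first cell $U$ from the queue. Choose a test $k$, later than those already used, whose blocks contain no index placed so far.
2. Choose $L\ge t$ larger than all placed indices and all indices in the blocks, with $n_k\sum_{i>L}p_i\le\beta_k/t$. Place the unplaced indices up to $L$, except those in the blocks, at unused points of $S$.
3. Shrink $U$ to a cell of diameter at most $1/t$ on which the labels of all placed points are constant.
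4. Place the blocks, form $2^r$ *children* of $U$ as described next, and append them to the queue.

In cases (i) and (iii), $\pi(U)$ shatters a set of $r$ points. Place the blocks there, and split $U$ according to the $2^r$ labelings. In case (ii), $\pi(U)$ is uncountable, so two of its members differ at infinitely many points. Place the block at such points. The two children are the parts of $U$ that agree on the block with these two members. In all cases the new points were unused, by step 3.

The children are thus indexed by $r$ bits. Changing bit $l$ reverses all labels in $B_l$ and preserves the other labels of indices up to $L$. Every index is eventually placed, which defines $P$, and every child is eventually processed.

Now fix a learner and a stage $t$. Count only samples of size $n_k$ whose indices are all at most $L$, and only errors on blocks from which nothing was drawn. This part of the expected off-training-set error is the same for all targets in a given child.

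If $B_l$ is not drawn, changing bit $l$ does not change the sample. The learner's error on $B_l$, averaged over that bit, is therefore $p(B_l)/2$. The discarded samples have probability at most $\beta_k/t$. Consequently there is a child all of whose targets satisfy
$$\mathbb E\,\mathcal E_{\rm ots}(\hat h_{n_k})\ge\tfrac12(1-1/t)\beta_k.$$

Starting from $Z$, pass repeatedly to such a child. The resulting cells are nested and closed, with diameters tending to zero, so they have a common point. Its image under $\pi$ is the restriction of some $f\in\mathcal H$. This target satisfies the bound at infinitely many stages. □

*Proof of Thm. 2.* We construct tests for Proposition 3. For $n\ge2$ we use
$$(1-p_i)^n\ge\tfrac14,\qquad 1-(1-p_i)^n\ge\tfrac12np_i\qquad\text{whenever }p_i\le1/n.\tag{4}$$

(a) Put $\tau_m=\sum_{i>m}p_i$, so that $M_n\ge\tau_n$ always. Choose $n_k\ge k$ such that $1,\dots,k$ are all drawn with probability at least $1-1/k$. Then choose $m>k$ with $\tau_m\le\tau_{n_k}/k$. The singleton blocks $\{k+1\},\dots,\{m\}$ give $\beta_k\ge(1-1/k)^2$.

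(b) There is a $V$ such that $v_n\le V$ for infinitely many $n$. For such an $n>\max(2,8V)$, let $A=\{i:p_i>1/n\}$. For $i\in A$ we have $1-(1-p_i)^n\ge1/2$. Together with (1) and (4), this gives
$$n\,p(A^c)\le8V,\qquad\sum_{i\in A}(1-p_i)^n\le2V.$$
Fix an integer $a\ge1$ with $2Ve^{-(a-1)}\le1/2$, and take a sample of size $an$. All draws lie in $A$ with probability at least $(1-8V/n)^{an}$. Given this event, the probability of missing some member of $A$ is at most $\sum_{i\in A}(1-p_i)^{an}\le1/2$. So the set of drawn indices is exactly $A$ with probability at least $\frac12(1-8V/n)^{an}$.

As the block, take a finite subset of $A^c$ carrying at least half of its mass. Its least index tends to infinity with $n$. The weight is at least $\frac14(1-8V/n)^{an}$, which tends to $\frac14e^{-8aV}$.

(c) Let $N_j$ be the number of indices in the band $2^{-j-1}<p_i\le2^{-j}$. Each summand in (1) is at most $\min(np_i,e^{-np_i})$, so bounded $N_j$ would imply bounded $v_n$. Hence there are infinitely many $j$ with $N_j\ge d$ and $N_j=\max_{i\le j}N_i$. For such a $j\ge1$, put $n=2^j$. By (1) and (4), $N_j\le16v_n$.

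In the sum $n\mathbb EM_n=\sum_inp_i(1-p_i)^n$, the indices with $p_i\le1/n$ contribute at most $2v_n$. The others contribute at most $N_j\sum_{l\ge0}2^le^{-2^l}\le N_j$. For large $j$ we thus have $1+n\mathbb EM_n\le20v_n$.

Take $d$ indices from band $j$ as singleton blocks. For each such index $b$, we have $p_b(1-p_b)^n\ge1/(8n)$. Conditioning on $b$ being unseen only lowers the probability that any other index is unseen, so $\mathbb E[M_n\mid b\text{ unseen}]\le1/n+\mathbb EM_n$. Jensen's inequality gives
$$\beta\ge\sum_b\frac{p_b(1-p_b)^n}{\mathbb E[M_n\mid b\text{ unseen}]}\ge\frac{d}{8(1+n\mathbb EM_n)}\ge\frac d{160\,v_n}.\qquad\square$$

*Proof of Thm. 3.* The parameters in Lemma 2 are inputs only. Statement (2) therefore remains true, with soundness defined relative to the Bayes classifier $f$. As before, let $r=\lfloor\sqrt n\rfloor$ and $n'=n-r$.

(a) By (2), almost surely one of the classifiers $h_j=1-g_j(X_1,\dots,X_j;\cdot)$ is Bayes-optimal. Evaluate $h_1,\dots,h_r$ on the last $n'$ examples. Select the first whose empirical error is within $n^{-1/3}$ of the smallest.

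By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all these estimates are eventually accurate to within $n^{-1/3}/2$. From then on, the first Bayes-optimal $h_j$ qualifies whenever it is in the list. Its finitely many predecessors have strictly larger error, so they eventually cease to qualify. A Bayes-optimal classifier has zero excess error on every set of inputs.

(b) Use the candidates $(j,b)$ from the proof of Thm. 1. Let the test input $x$ be absent from the last $n'$ examples; on other inputs, predict arbitrarily. Let $A$ consist of $x$ and the inputs that occur exactly once among those examples, and put $N=|A|$.

Give each available candidate weight $2^{-j-b}$, spread uniformly over the labelings of $A$ that obey it. Normalize the result to a prior $\mu$, and predict 0 if the total weight is zero. If $(j^*,b^*)$ is available, Sauer's lemma gives, almost surely,
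$$\ln\frac1{\mu(f|_A)}\le j^*+b^*+k_{j^*}\ln(N+1).$$

Choose $t$ uniformly from $\{1,\dots,N\}$, and choose $t-1$ of the labeled points of $A$ uniformly at random. Predict at $x$ with the randomized exponential weights forecaster trained on these points, using prior $\mu$ and learning rate $N^{-1/2}$. On any ordering of the $N$ labeled points, this forecaster's expected number of mistakes exceeds that of $f$ by at most $\sqrt N\,\bigl(\ln(1/\mu(f|_A))+1/8\bigr)$ ([17], Ch. 2).

Fix all $n'+1$ examples, and hold out in turn each one whose input occurs exactly once. The set $A$ and the prior are the same each time. The sum of the expected losses equals the expected total loss of the forecaster on a uniformly random ordering of $A$.

Since $f$ is a Bayes classifier, the excess error is nonnegative at almost every input. Counting the inputs absent from the last $n'$ examples, instead of those absent from all of $D$, can therefore only increase it. Exchangeability, and the independence of $b^*$ from these examples, give
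$$n\,\mathbb E[M_n\xi_n]\le C\,\mathbb E\bigl[\sqrt{N+2}\,\ln(N+2)\bigr]\le C\sqrt{\mathbb EN+2}\;\ln(\mathbb EN+2).$$
Here $N$ denotes the number of inputs occurring exactly once among the $n'+1$ examples. The last step uses the concavity of $\sqrt y\ln y$ for $y\ge1$.

Finally, let $a=\lfloor n/4\rfloor$, with $n\ge4$. We have $ap_i(1-p_i)^a\le1-(1-p_i)^a$, so (1) gives $a\,\mathbb EM_{2a}\le v_a$. Since $n'\ge2a$,
$$\mathbb EN=(n'+1)\,\mathbb EM_{n'}\le(n+1)\,v_a/a=O(v_n).$$
Lemma 1.b with $\xi=\xi_n$ and $\eta=1/2$ completes the proof. □
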